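\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\BetaDist}{Beta}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=\textup{(\alph*)}}

\title{Random-Subspace Frank--Wolfe without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-subspace Frank--Wolfe (RSFW) minimizes the linearized objective over a
random $d$-dimensional affine section of a feasible set in $\R^n$. Poirion,
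Pokutta and Takeda proved that its expected error after $k$ steps is
$O((n/d)^2/k)$ on sets that are both smooth and strongly convex. We remove
strong convexity and lower the dimension factor to its optimal order. On every
convex body with an interior rolling ball, RSFW with short steps and a section
dimension drawn between $d/2$ and $d$ has error $O((n/d)\log^2k/k)$. The factor
$n/d$ cannot be improved, and some power of $\log k$ is unavoidable. The main
tool is a Crofton-type inequality for the length of the direction returned by
the oracle. It also recovers, up to logarithms, the fast Frank--Wolfe rate on
uniformly convex sets such as $\ell_p$ balls with $p>2$, a case that was left
open. For strongly convex sets and fixed $d$, we obtain the sharp short-step
rate $n/(dk)$, the sharp order $d/n$ of the linear rate, and an open-loop
dimension factor $(n/d)^{3/2}$ for $d\ge\log n$, which is also sharp.
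\end{abstract}

\section{Introduction}
This paper is about the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in C}f(x),\qquad C\subset\R^n,
\end{equation}
where $f$ is smooth and convex and $C$ is a convex body inside which a ball of
fixed radius rolls freely. We call such a body \emph{smooth}. It may have flat
faces. Section~\ref{sec:setup} states the hypotheses.

\paragraph{Frank--Wolfe on random sections.}
Each Frank--Wolfe (FW) step \cite{FW56,Jaggi13} calls a linear minimization
oracle (LMO) for $C$. To make this call cheaper, Poirion, Pokutta and Takeda
\cite{PPT26} restrict it to $C\cap(x_k+U_k)$, where $x_k$ is the iterate and
$U_k$ is a uniformly random subspace of dimension $d$. They call the resulting
method random-subspace Frank--Wolfe (RSFW).

\paragraph{Relation to prior work.}
The main result of \cite{PPT26}, its Theorem~1, bounds the expected error of
RSFW with open-loop steps by $O((n/d)^2/k)$ when $C$ is smooth and strongly
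convex. If the gradient does not vanish and $d$ is large enough, their
Theorem~3 gives a linear rate of order $(d/n)^{3/2}$ for short steps. Their
Remark~2 and their conclusion leave open the case of uniformly convex sets, and
more generally the analysis without strong convexity. We know of no later
improvement of these results. Other random-subspace methods, and recent results
for the full LMO, are discussed in Appendix~\ref{app:related}.

\paragraph{Geometric obstacle and main idea.}
The analysis in \cite{PPT26} shows that a random section keeps a fixed fraction
of the FW gap $\Delta$. Without strong convexity this is false, and the gap
$\phi$ of the section may be only of order $\Delta^2$. A short step along the
oracle direction $v$ gains about $\phi^2/\|v\|^2$. Bounding $\|v\|$ by the
diameter therefore yields only the rate $k^{-1/3}$.

We show that $v$ is usually short when $\phi$ is small. If $v$ is long, a slight
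tilt of the section moves its endpoint a long way toward the full LMO solution.
So $\phi$, viewed as a function of the subspace, has a large gradient. On the
other hand, by convexity $\phi$ rises and falls only once as the section turns
about one of its hyperplanes. This limits the average gradient of $\log\phi$,
and hence the typical size of $\|v\|/\phi$.

\paragraph{Contributions.}
There are four groups of results; Table~\ref{tab:rates} lists the rates.

(1) \textbf{Convergence without strong convexity.}
Our main result, Theorem~\ref{thm:main}, gives the rate $O((n/d)\log^2k/k)$ on
every smooth convex body, in expectation, with high probability and almost
surely. For this dimension factor, the section dimension is drawn between $d/2$
and $d$. The unchanged method of \cite{PPT26} is covered too, with the factor
$dn$, which has the same order when $d$ is bounded.

(2) \textbf{Uniformly convex sets.}
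Theorem~\ref{thm:uniform} settles the case $q>2$ of \cite[Remark~2]{PPT26} up
to logarithms: RSFW attains the exponent $q/(q-2)$ known for full FW.

(3) \textbf{Better rates under the original hypotheses.}
For strongly convex sets and the unchanged method, Theorems~\ref{thm:open}
and~\ref{thm:short} lower the dimension dependence of Theorems~1 and~3
of \cite{PPT26}, for every $d\ge2$.

(4) \textbf{Lower bounds.}
Section~\ref{sec:lower} shows that these dimension factors are optimal, in the
open-loop case for $d\ge\log n$. It also shows that Theorem~\ref{thm:main}
fails for the open-loop rule, and fails if its logarithm is deleted.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llccc@{}}
\toprule
Further hypotheses & Steps & \cite{PPT26} & This paper & Lower bound\\
\midrule
none & short & -- & $\frac nd\frac{\log^2k}{k}$
 & $\frac n{dk}$ and $\frac{\log^{1/5}k}{k}$\\[3pt]
$q$-uniformly convex, $\nabla f\ne0$ & short & open
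 & $\bigl(\frac nd\frac{\log^2k}{k}\bigr)^{q/(q-2)}$ & --\\[3pt]
strongly convex & open-loop & $(\frac nd)^2\frac1k$
 & $(\frac nd)^{\frac32+\frac1{2d+2}}\frac1k$ & $(\frac nd)^{3/2}\frac1k$\\[3pt]
strongly convex & short & -- & $\frac n{dk}$ & $\frac n{dk}$\\[3pt]
strongly convex, $\nabla f\ne0$ & short & $e^{-\Omega((d/n)^{3/2}k)}$
 & $e^{-\Omega(dk/n)}$ & $(1-\frac dn)^k$\\
\bottomrule
\end{tabular}
\caption{Order of the expected error on smooth sets. The first two rows use a
random section dimension. Section~\ref{sec:lower} gives the range of $n,d,k$
for each lower bound.}
\label{tab:rates}
\end{table}

\paragraph{Notation.}
Norms are Euclidean or operator norms, balls $B(a,r)$ are closed, and
$e_1,\dots,e_n$ is the standard basis. A \emph{Haar $j$-subspace} is a uniformly
distributed linear subspace of dimension $j$. The orthogonal projector onto $U$
is $\Pi_U$, or simply $\Pi$. The letter $c$ stands for positive absolute
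constants.

\section{Setting and algorithm}\label{sec:setup}
Two assumptions on \eqref{eq:problem} hold throughout.

\begin{assumption}[Feasible set]\label{ass:C}
$C=S+B(0,r)$ for a nonempty compact convex set $S$ and some $r>0$.
\end{assumption}

By Blaschke's rolling theorem, this covers every convex body with
$\mathcal C^2$ or $\mathcal C^{1,1}$ boundary
\cite{Walther99}, \cite[Section~3.2]{Schneider14}. The radius $r$ is called
$R_{\min}$ in \cite{PPT26}.

\begin{assumption}[Objective]\label{ass:f}
$f$ is convex and differentiable on $C$, and its gradient is $L$-Lipschitz
there, with $L>0$.
\end{assumption}

Put $D=\diam C$, $G=\max_C\|\nabla f\|$ and $c_0=\min_C\|\nabla f\|$.

\paragraph{Optional curvature.}
The set $C$ is \emph{$(\gamma,q)$-uniformly convex}, with $\gamma>0$ and
$q\ge2$, if
\[
B\bigl(\lambda z+(1-\lambda)y,\ \gamma\lambda(1-\lambda)\|z-y\|^q\bigr)\subset C
\qquad(y,z\in C,\ 0\le\lambda\le1).
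\]
For $q=2$ it is \emph{strongly convex}. In that case we set $R=1/(2\gamma)$ and
$\kappa=r/R$, and we have $2r\le D\le2R$. Neither property is assumed unless
stated.

\paragraph{Gaps and directions.}
For $x\in C$, $g=\nabla f(x)$ and a subspace $U$, define
\begin{gather*}
\Delta=\max_{y\in C}\ip g{x-y},\qquad
\phi(U)=\max_{y\in C\cap(x+U)}\ip g{x-y},\\
D_x=\diam\{y\in C:\ip g{x-y}\ge0\}.
\end{gather*}
The section oracle returns a maximizer $x+v(U)$ for $\phi(U)$. Ties may be
broken by any measurable rule. Note that $f(x)-f^*\le\Delta\le\|g\|D$ and
$\|v(U)\|\le D_x\le D$.

\begin{algorithm}[ht]
\caption{RSFW with a window of section dimensions}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in C$, maximal dimension $2\le d\le n-1$, window width
$1\le w\le d-1$
\For{$k=0,1,2,\dots$}
\State Draw $j_k$ uniformly from $\{d-w+1,\dots,d\}$, then a fresh Haar
$j_k$-subspace $U_k$.
\State Call the section oracle at $x_k$ to get $v_k=v(U_k)$ and
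$\phi_k=\phi(U_k)$.
\State Set $x_{k+1}=x_k+\alpha_kv_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

With $w=1$, Algorithm~\ref{alg} is exactly the method of \cite{PPT26}. We use
the same two stepsize rules,
\[
\text{open-loop: }\ \alpha_k=\frac2{\beta k+2},\qquad\qquad
\text{short: }\ \alpha_k=\min\Bigl\{1,\frac{\phi_k}{L\|v_k\|^2}\Bigr\},
\]
where a short step is $0$ if $v_k=0$. We write $h_k=f(x_k)-f^*$ and
$b=(d-w)/(n-1)$.

\section{Gap and direction length on a random section}\label{sec:geometry}
Fix $x\in C$ with $\Delta>0$. The progress of one step depends on a lower bound
for $\phi$ and an upper bound for $\|v\|$. For the first we compare $C$ with an
inscribed ball, as in \cite{PPT26}.

\begin{proposition}[Section gap]\label{prop:gap}
Let $U$ be a Haar $j$-subspace, $2\le j\le n-1$. Each inequality below holds
almost surely for some random variable
$\xi\sim\BetaDist(\frac{j-1}2,\frac{n-j}2)$.
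\begin{enumerate}
\item $\displaystyle\phi(U)\ge\xi\min\Bigl\{\frac\Delta2,
\frac{r\Delta^2}{8\|g\|D_x^2}\Bigr\}$.
\item If $C$ is strongly convex, then $\phi(U)\ge\kappa\xi\Delta$. Hence
$\E\phi(U)\ge\kappa\frac{j-1}{n-1}\Delta$. On a Euclidean ball, where
$\kappa=1$, this constant is the best possible.
\end{enumerate}
\end{proposition}

Part (b) gives the exact value of the efficiency constant that
\cite[Proposition~1]{PPT26} estimates within $O(1/n)$. The next inequality is
our main tool. Its proof uses only that $C$ is a convex body and that almost
every section through $x$ meets its interior. We write $\E_j$ for expectation
over a Haar $j$-subspace.

\begin{proposition}[Crofton-type inequality]\label{prop:crofton}
For $1\le j\le n-1$ and every nondecreasing $\mathcal C^1$ function
$F:[0,\Delta]\to\R$,
\begin{equation}\label{eq:crofton}
\E_j\bigl[F'(\phi)\,(\Delta-\phi)\,\|v\|\bigr]
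\le D_x\sqrt{j(n-j)}\,\bigl(\E_{j+1}F(\phi)-\E_{j-1}F(\phi)\bigr).
\end{equation}
\end{proposition}

With a logarithmic $F$, the left side controls $\|v\|/\phi$. The differences on
the right telescope over $j$, which is the reason for the window in
Algorithm~\ref{alg}. On strongly convex sets there is also a pointwise bound,
and it needs neither a logarithm nor a window.

\begin{proposition}[Direction length under strong convexity]\label{prop:length}
Let $C$ be strongly convex and $x\in B(a,r)\subset C$. For a Haar $d$-subspace,
put $\ell=\phi/\|\Pi g\|$. Almost surely,
\begin{equation}\label{eq:length}
\|v\|^2\le2R\ell
\qquad\text{and}\qquad
\|v\|^2\le\frac4\kappa\,\ell\bigl(\ell+\|\Pi(a-x)\|\bigr).
\end{equation}
\end{proposition}

The first bound is the classical scaling inequality \cite{LP66,GH15} applied to
the section, and it is the one used in \cite{PPT26}. The second also records
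that a section through a point near the boundary is typically much smaller than
$C$. This recovers a factor $\sqrt{d/n}$.

\section{Convergence guarantees}\label{sec:rates}
\subsection{Short-step convergence on smooth sets}
For $k\ge1$ define
\[
\mathcal L_k=\frac G{br}+\frac{dn}{w^2}\,L\log^2(k+1).
\]

\begin{theorem}[Convergence without strong convexity]\label{thm:main}
Under Assumptions~\ref{ass:C} and~\ref{ass:f}, run Algorithm~\ref{alg} with
short steps. For every $k\ge1$,
\[
\E h_k\le\frac{c\,\mathcal L_kD^2}k,
\qquad
\PP\Bigl(h_k\le\frac{c\,\mathcal L_kD^2}k\Bigr)\ge1-e^{-k/64}.
\]
In particular, for $w=\lfloor d/2\rfloor$,
\begin{equation}\label{eq:main}
\E h_k\le c\,\frac nd\cdot\frac{D^2}k\Bigl(\frac Gr+L\log^2(k+1)\Bigr).
\end{equation}
\end{theorem}

By the Borel--Cantelli lemma, the same bound holds almost surely for all large
$k$. The algorithm needs only $L$; it does not use $r$, $D$ or $G$. For $w=1$
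and bounded $d$, the theorem gives $O(n\log^2k/k)$ for the unchanged method on
all smooth sets, where \cite{PPT26} gives $O(n^2/k)$ on the strongly convex
ones.

\begin{theorem}[Uniformly convex sets]\label{thm:uniform}
Suppose in addition that $C$ is $(\gamma,q)$-uniformly convex with $q>2$, and
that $c_0>0$. Then for every $k\ge1$,
\[
\E h_k\le(\gamma c_0)^{-\frac2{q-2}}
\Bigl(\frac{cq}{q-2}\cdot\frac{\mathcal L_k}k\Bigr)^{\frac q{q-2}}.
\]
The same bound holds for $h_k$ with probability at least $1-e^{-k/64}$.
\end{theorem}

The exponent is the one proved for full FW by Kerdreux, d'Aspremont and Pokutta
\cite{KAP21}. The theorem applies to $\ell_p$ balls with $2<p<\infty$, with
$q=p$ and with $r,\gamma$ depending on $n$ and $p$. These bodies lack an outer
tangent ball at some points, which is the obstacle identified in
\cite[Remark~2]{PPT26}. Our proof does not use one.

\subsection{Open-loop convergence on strongly convex sets}
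In the next two theorems $C$ is strongly convex, $w=1$, and
\[
\beta=\kappa\,\frac{d-1}{n-1}.
\]

\begin{theorem}[Expected open-loop error]\label{thm:open}
With open-loop steps, for every $k\ge0$,
\[
\E h_k\le\frac c{\beta k+2}\Bigl(h_0+\frac{LD^2}\kappa
\Bigl(\frac nd\Bigr)^{\frac12+\frac1{2d+2}}\Bigr).
\]
\end{theorem}

For comparison, \cite[Theorem~1]{PPT26} states
$\E h_k\le2\max\{h_0,LD^2/\beta_0\}/(\beta_0k+2)$ for a parameter
$\beta_0\le\beta\le\kappa d/n$. The exponent of $n/d$ in the numerator thus
drops from $1$ to $\frac12+\frac1{2d+2}$. When $d\ge\log n$, the extra factor
$(n/d)^{1/(2d+2)}$ is at most $\sqrt e$. Since $\gamma$ may always be decreased,
the theorem also covers the stepsize with parameter $\beta_0$.

\subsection{Short-step convergence on strongly convex sets}

\begin{theorem}[Optimal dimension dependence]\label{thm:short}
With short steps, for every $k\ge1$,
\[
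\E h_k\le\frac{c\,(h_0+LRD)}{\beta k}.
\]
The same bound holds for $h_k$ with probability at least $1-e^{-k/64}$. If
$c_0>0$, then also
\[
\E h_k\le\Bigl(1-\frac\beta c\min\Bigl\{1,\frac{c_0}{LR}\Bigr\}\Bigr)^kh_0.
\]
\end{theorem}

Since $RD\le D^2/(2\kappa)$, the first bound improves the term
$LD^2/(\beta_0^2k)$ of \cite[Theorem~1]{PPT26} by a factor of order at least
$n/d$, under the same hypotheses. The second replaces $(d/n)^{3/2}$ by $d/n$ in
\cite[Theorem~3]{PPT26}, and holds for all $d\ge2$.

\section{The dimension factors and a logarithm are necessary}\label{sec:lower}
The Euclidean ball already forces the dependence on $n/d$.

\begin{proposition}[Lower bounds in the dimension]\label{prop:lower}
Let $C=B(0,1)$. In each case there are a starting point and a convex objective
with $L=1$ and $G\le3$ such that the stated bound holds.
\begin{enumerate}
\item For short steps, any $w$ and any given $k\ge n/d$: $\E h_k\ge n/(16dk)$.
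\item For any stepsize rule, any $w$ and all $k$:
$\E h_k\ge\frac12(1-d/n)^k$, with $c_0=1$.
\item For open-loop steps with $\beta\le d/n$, $w=1$ and $n\ge32d$:
$\E h_k\ge\frac14$ for all $k\le\frac13(n/d)^{3/2}$.
\end{enumerate}
\end{proposition}

By (c), any open-loop bound of the form $A/k$ must have
$A=\Omega((n/d)^{3/2})$. The next theorem shows that without strong convexity
neither stepsize rule keeps the rate $O(1/k)$.

\begin{theorem}[Lower bounds without strong convexity]\label{thm:flat}
\leavevmode
\begin{enumerate}
\item Let $n\ge2d+2$ and $C=[-e_1,e_1]+B(0,1)$. For any deterministic steps
$\alpha_i\in[0,1]$ and any $k$, there are a linear objective with $G\le2$ and a
starting point for which
$\E h_k\ge\frac1{128}(1+\sum_{i<k}\alpha_i)^{-2}$. For the open-loop rule with
any fixed $\beta>0$, this is of order $1/\log^2k$.
\item Let $n=3$, $d=2$ and $w=1$. For every sufficiently large $k$ there is an
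instance with $r=L=1$, $D\le20$ and $G\le11$ on which short steps give
$\E h_k\ge c\,(\log k)^{1/5}/k$.
\end{enumerate}
\end{theorem}

The logarithm comes from the linearity of the oracle. It disappears, along with
the window, if one can afford a projection inside the section.

\begin{proposition}[Quadratic section subproblems]\label{prop:quadratic}
Let $w=1$, and let $x_{k+1}$ instead minimize
$\ip{\nabla f(x_k)}{y-x_k}+\frac L2\|y-x_k\|^2$ over $y\in C\cap(x_k+U_k)$.
Under Assumptions~\ref{ass:C} and~\ref{ass:f} alone,
\[
\E h_k\le16\,\frac{n-1}{d-1}\cdot\frac{(2L+G/r)D^2}k\qquad(k\ge1).
\]
\end{proposition}

\section{Conclusion and limitations}
An interior rolling ball is enough for RSFW to reach the FW rate up to
logarithms, at a cost of $n/d$ in the iteration count. Random sections need not
keep a fixed fraction of the FW gap for this, because those with a small gap
tend to return short directions. Strong convexity removes the logarithms and
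allows open-loop steps.

\paragraph{Limitations.}
The exponent of $\log k$ in Theorem~\ref{thm:main} is located only between
$1/5$ and $2$. For $w=1$ and large $d$, we do not determine the right dimension
factor without strong convexity. For $d<\log n$, the open-loop exponent is known
only within $1/(2d+2)$. Several of the hard instances depend on $k$, so they
concern worst-case guarantees. The absolute constants are large and not
optimized. Sets with corners are not treated.

\appendix
\paragraph{Appendix roadmap.}
Appendix~\ref{app:related} reviews further literature, and
Appendix~\ref{app:prelim} records standard estimates. The results of
Sections~\ref{sec:geometry}, \ref{sec:rates} and~\ref{sec:lower} are proved in
Appendices~\ref{app:geometry}, \ref{app:rates} and~\ref{app:lower},
respectively.

\section{Further related work}\label{app:related}
\paragraph{Frank--Wolfe with the full oracle.}
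Curvature of $C$ is known to speed up FW \cite{LP66,GH15,KAP21,Pok26a}, and
\cite{Halbey26,GL26} give lower bounds on strongly convex sets. Pokutta
\cite{Pok26b} shows that in high dimension smoothness of $C$ does not improve on
the order $1/k$ for LMO methods. These results concern an oracle for all of $C$
and do not apply to sections.

\paragraph{Randomized oracles and subspace methods.}
Block-coordinate FW \cite{LJSP13} needs a product domain. Subsampled FW
\cite{KPA18} relies on a positive probability of sampling the best atom, whereas
a Haar section almost surely misses any given point other than the iterate.
Without constraints, the slowdown $n/d$ is familiar \cite{Nesterov12,KBDT21}.
Necoara and Tak\'a\v c \cite{NT21} treat linear equality constraints. Nozawa,
Poirion and Takeda \cite{NPT23} use constraint gradients to reach an
$\varepsilon$-KKT point in $O((n/d)\varepsilon^{-2})$ steps. Both papers project
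onto the part of the random subspace that is orthogonal to prescribed vectors.
We use the same device in Lemma~\ref{lem:ball}, though only in the analysis.

\paragraph{Integral geometry.}
Cartis, Massart and Otemissov \cite{CMO23} use the conic Crofton formula to
estimate the probability that a random embedding contains a near-optimal point.
Proposition~\ref{prop:crofton} rests on the classical principle behind such
formulas \cite{SW08}: the size of a boundary is an average number of crossings
by random curves. Here it is applied on the Grassmannian, to the level sets of
$\phi$, in order to locate the maximizer.

\section{Technical preliminaries}\label{app:prelim}
\paragraph{Descent.}
Smoothness of $f$ gives the first inequality below for any step. Substituting
the short step gives the second:
\begin{equation}\label{eq:descent}
h_{k+1}\le h_k-\alpha_k\phi_k+\frac L2\alpha_k^2\|v_k\|^2,
\qquad
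h_k-h_{k+1}\ge\frac12\min\Bigl\{\phi_k,\frac{\phi_k^2}{L\|v_k\|^2}\Bigr\}.
\end{equation}
The minimum is read as $0$ if $v_k=0$. In particular, short steps never increase
$f$.

\paragraph{Support inequality.}
Let $C$ be $(\gamma,q)$-uniformly convex and let $\nu$ be an outer unit normal
at $z\in\partial C$. The point
$\lambda z+(1-\lambda)y+\gamma\lambda(1-\lambda)\|z-y\|^q\nu$ lies in the
supporting half-space at $z$. Dividing by $1-\lambda$ and letting
$\lambda\uparrow1$ gives
\begin{equation}\label{eq:support}
\ip\nu{z-y}\ge\gamma\|z-y\|^q\qquad(y\in C).
\end{equation}
For $q=2$ this says that $C\subset B(z-R\nu,R)$.

\paragraph{Haar projections.}
For a unit vector $u\in\R^n$ and a Haar $j$-subspace with $1\le j<n$, the
variable $\|\Pi u\|^2$ has law $\BetaDist(\frac j2,\frac{n-j}2)$ and mean $j/n$.
By \cite[Lemma~2.2]{DG03},
\begin{equation}\label{eq:tail}
\PP\bigl(\|\Pi u\|^2\le\tau j/n\bigr)\le(e\tau)^{j/2}\qquad(0<\tau<1).
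\end{equation}
If $j\ge2$ and $\xi\sim\BetaDist(\frac{j-1}2,\frac{n-j}2)$, then
$\E\xi=\frac{j-1}{n-1}$ and $\E\xi^2=\frac{j+1}{n+1}\E\xi\le3(\E\xi)^2$. The
Paley--Zygmund inequality then gives
\begin{equation}\label{eq:pz}
\PP\bigl(\xi\ge\tfrac14\E\xi\bigr)\ge\tfrac3{16}.
\end{equation}
Finally, if $x\in B(a,r)\subset C$, then $x+\Pi(a-x)$ is almost surely interior
to $B(a,r)$. So almost every section through $x$ meets the interior of $C$.

\begin{lemma}[Counting successful steps]\label{lem:count}
Let $(h_i)$ be a nonnegative, nonincreasing adapted process. Let $k\ge1$,
$0<\eta\le1$ and $A>0$, with $h_0^\eta\le A$. Suppose that whenever $i<k$ and
$h_i^\eta>A/k$, the event $h_{i+1}\le h_i-h_i^{1+\eta}/A$ has conditional
probability at least $1/8$. Then
\[
\PP\Bigl(h_k^\eta\le\frac{16A}{\eta k}\Bigr)\ge1-e^{-k/64},
\qquad
\E h_k\le\Bigl(\frac{80A}{\eta k}\Bigr)^{1/\eta}.
\]
\end{lemma}

\begin{proof}
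Call step $i$ successful if $h_i^\eta\le A/k$ or the stated event occurs. The
number of successes among the first $k$ steps stochastically dominates a
binomial variable with parameters $k$ and $1/8$. By Chernoff's bound, it is at
least $k/16$ except with probability $e^{-k/64}$.

If $h_k^\eta\le A/k$, the desired inequality holds. Otherwise every success
raises $h_i^{-\eta}$ by at least $\eta/A$, because $(1-t)^{-\eta}\ge1+\eta t$ for
$0\le t<1$. No step lowers it. Thus $k/16$ successes give
$h_k^{-\eta}\ge\eta k/(16A)$.

The exceptional event adds at most $h_0e^{-k/64}\le(64A/(\eta k))^{1/\eta}$ to
the expectation. The second claim follows since $t\mapsto t^{1/\eta}$ is
superadditive.
\end{proof}

\section{Bounds on the section gap and the direction length}\label{app:geometry}
Throughout this appendix we translate so that $x=0$. We write
$\hat g=g/\|g\|$, and we let $s$ minimize $\ip g\cdot$ over $C$.

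\subsection{Sections of a ball}
If $0\in B(a,r)$, the linear minimizer over this ball and the resulting gap are
\[
u=a-r\hat g,\qquad\Delta_a=-\ip gu=r\|g\|-\ip ga\ge0.
\]
Since $\|a\|\le r$,
\begin{equation}\label{eq:u}
\|u\|^2\le2r^2-2r\ip{\hat g}a=2r\Delta_a/\|g\|.
\end{equation}

\begin{lemma}[A feasible point in the section]\label{lem:ball}
Let $0\in B(a,r)$ and $\Delta_a>0$. Let $U$ be a Haar $j$-subspace,
$2\le j\le n-1$. There are $\xi\sim\BetaDist(\frac{j-1}2,\frac{n-j}2)$ and
$y\in U\cap B(a,r)$ with
\[
-\ip gy=\xi\Delta_a,\qquad\|y\|^2\le\xi\|u\|^2.
\]
\end{lemma}

\begin{proof}
Let $V$ be a two-dimensional subspace containing $g$ and $a$, and put
$p=\Pi_Vu$. Then $p\ne0$, because $\ip gp=-\Delta_a$. Let $z\in V$ be a unit
vector orthogonal to $p$.

The subspace $W=U\cap z^\perp$ almost surely has dimension $j-1$. Its law is
invariant under the orthogonal group of $z^\perp$, so it is Haar in $z^\perp$.
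Set $y=\Pi_Wp$ and $\xi=\|y\|^2/\|p\|^2$. Since $p\in z^\perp$, the variable
$\xi$ has the stated law, and $\|y\|^2\le\xi\|u\|^2$.

From $\ip yz=0$ and $\ip yp=\xi\|p\|^2$ we get $\Pi_Vy=\xi p$. Hence
$\ip gy=\xi\ip gu$ and $\ip ay=\xi\ip au$. Therefore
\[
\|y-a\|^2\le\xi\|u\|^2-2\xi\ip au+\|a\|^2
=\xi\|u-a\|^2+(1-\xi)\|a\|^2\le r^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
\paragraph{Proof idea.}
Lemma~\ref{lem:ball} gives $\phi\ge\xi\Delta_a$ whenever
$0\in B(a,r)\subset C$ and $\Delta_a>0$. It remains to choose the center $a$.

\begin{proof}
(a) Let $a$ be the point of $S$ nearest to $0$. Then $\|a\|\le r$ and
$\ip a{z-a}\ge0$ for all $z\in S$. Write $s=z-r\hat g$ with $z\in S$, so that
$z-a=s-u$. Both $s$ and $u$ belong to the set that defines $D_x$. Using
$-g=\|g\|(u-a)/r$ and \eqref{eq:u},
\[
\Delta-\Delta_a=\frac{\|g\|}r\ip{u-a}{z-a}
\le\frac{\|g\|}r\|u\|D_x\le D_x\sqrt{2\|g\|\Delta_a/r}.
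\]
Either $\Delta_a\ge\Delta/2$, or the left side exceeds $\Delta/2$. Thus
\begin{equation}\label{eq:ballgap}
\Delta_a\ge\min\Bigl\{\frac\Delta2,\frac{r\Delta^2}{8\|g\|D_x^2}\Bigr\}.
\end{equation}

(b) Consider the pairs $(z,a)\in C\times S$ such that
$\|(1-\kappa)z+\kappa y-a\|\le r$ for all $y\in C$. They form a convex set.

Every $z\in\partial C$ occurs in such a pair. Indeed, $z\in B(a,r)$ for some
$a\in S$, and an outer unit normal $\nu$ at $z$ forces $a=z-r\nu$. By
\eqref{eq:support}, $C\subset B(z-R\nu,R)$. The homothety with center $z$ and
ratio $\kappa$ maps this ball onto $B(a,r)$.

Since $C$ is the convex hull of its boundary, $z=0$ also occurs in a pair. For
the corresponding $a$ we have $0\in\kappa C\subset B(a,r)\subset C$. Hence
$\Delta_a\ge\kappa\Delta$.

For sharpness take $C=B(e_1,1)$ and $g=e_1-\varepsilon e_2$, so that
$\Delta=\sqrt{1+\varepsilon^2}-1$. The section is the ball in $U$ with center
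$\Pi e_1$ and radius $\|\Pi e_1\|$. With $W=U\cap e_1^\perp$,
\[
\phi=\|\Pi g\|\|\Pi e_1\|-\ip{\Pi g}{\Pi e_1}
=\frac{\varepsilon^2\|\Pi e_1\|^2\|\Pi_We_2\|^2}
{\|\Pi g\|\|\Pi e_1\|+\ip{\Pi g}{\Pi e_1}}.
\]
As $\varepsilon\to0$, the ratio $\phi/\Delta\in[0,1]$ tends almost surely to
$\|\Pi_We_2\|^2$, whose mean is $\frac{j-1}{n-1}$. Dominated convergence
finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:crofton}}
\paragraph{Proof idea.}
We bound the gradient of $\phi$ on the Grassmannian from below by tilting $U$
toward $s$. We bound its average from above by integrating over circles of
subspaces, on each of which $\phi$ crosses every level at most twice.

\begin{proof}
\emph{Step 1: differentiability.}
Let $U_0$ meet the interior of $C$. There is $\varepsilon>0$ such that every $U$
near $U_0$ contains a point $o_U$ with $B(o_U,\varepsilon)\subset C$. Let $Q$ be
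orthogonal with $\delta=\|Q-I\|\le\varepsilon/D$. Put
$\lambda=\delta D/\varepsilon$ and $y=(1-\lambda)v(U)+\lambda o_U$. Then
$B(y,\delta D)\subset C$ and $\|Qy-y\|\le\delta D$, so $Qy\in C\cap QU$. Hence
\[
\phi(QU)\ge\phi(U)-\|g\|D(\lambda+\delta).
\]
Any two subspaces are related by a rotation $Q$ with $\|Q-I\|$ at most their
geodesic distance. So $\phi$ is Lipschitz near $U_0$. Almost every subspace meets
the interior of $C$, and by Rademacher's theorem $\phi$ is differentiable almost
everywhere.

For unit vectors $y\in U$ and $z\in U^\perp$, let
\[
U^{y,z}(t)=(U\cap y^\perp)\oplus\R(y\cos t+z\sin t).
\]
The tangent space at $U$ consists of the linear maps $U\to U^\perp$, and this
curve has velocity $zy^\top$. At a point of differentiability there is therefore
a linear map $M_U:U\to U^\perp$ with
\begin{equation}\label{eq:diff}
\phi(U^{y,z}(t))=\phi(U)+t\ip{M_Uy}z+o(t),
\end{equation}
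uniformly in $y$ and $z$. At all other points set $M_U=0$.

\medskip\noindent
\emph{Step 2: a long direction forces a large gradient.}
We claim that at a point of differentiability,
\begin{equation}\label{eq:lever}
(\Delta-\phi)\|v\|\le D_x\|M_U\|.
\end{equation}
We may assume $v\ne0$ and $\phi<\Delta$. Then $s\notin U$, so
$s^\perp=s-\Pi s\ne0$. For small $\varepsilon>0$ let
$v_\varepsilon=(1-\varepsilon)v+\varepsilon s\in C$. This point lies in
$U^{y,z}(t_\varepsilon)$, where
\[
y=\frac{\Pi v_\varepsilon}{\|\Pi v_\varepsilon\|},\qquad
z=\frac{s^\perp}{\|s^\perp\|},\qquad
\tan t_\varepsilon=\frac{\varepsilon\|s^\perp\|}{\|\Pi v_\varepsilon\|}.
\]
Since $-\ip g{v_\varepsilon}=\phi+\varepsilon(\Delta-\phi)$, equation
\eqref{eq:diff} gives
$\varepsilon(\Delta-\phi)\le t_\varepsilon\|M_U\|+o(t_\varepsilon)$. As
$\varepsilon\to0$, we have
$t_\varepsilon/\varepsilon\to\|s^\perp\|/\|v\|\le D_x/\|v\|$. This proves
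\eqref{eq:lever}, for any choice of the maximizer $v$.

\medskip\noindent
\emph{Step 3: variation along a circle.}
Let $u_1,\dots,u_n$ be an orthonormal basis. Put
$U^-=\Span(u_1,\dots,u_{j-1})$, $U^+=\Span(u_1,\dots,u_{j+1})$ and
\[
U(t)=U^-\oplus\R(u_j\cos t+u_{j+1}\sin t),\qquad t\in\R/\pi\mathbb Z.
\]
Then $\phi(U^-)\le\phi(U(t))\le\phi(U^+)$.

Fix a level $\tau\in[\phi(U^-),\phi(U^+))$. The set
$\{y\in C\cap U^+:-\ip gy>\tau\}$ is convex and misses $U^-$. Each point of
$U^+\setminus U^-$ lies in exactly one $U(t)$, and $t$ depends continuously on
the point. Hence $\{t:\phi(U(t))>\tau\}$ is a continuous image of a convex set,
so it is an arc. Its indicator changes value at most twice along any cyclically
ordered finite sequence of points.

Now write
\[
\psi(t):=F(\phi(U(t)))=F(\phi(U^-))+\int_{\phi(U^-)}^{\phi(U^+)}
F'(\tau)\,\mathbf 1\{\phi(U(t))>\tau\}\,d\tau.
\]
It follows that the total variation of $\psi$ on the circle is at most
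$2F(\phi(U^+))-2F(\phi(U^-))$. In particular,
\begin{equation}\label{eq:tv}
\int_0^\pi|\psi'(t)|\,dt\le2\bigl(F(\phi(U^+))-F(\phi(U^-))\bigr).
\end{equation}

\medskip\noindent
\emph{Step 4: averaging.}
Choose the basis uniformly at random, let $U=U(0)$, and set
$X=F'(\phi(U))\,|\ip{M_Uu_j}{u_{j+1}}|$. Rotating the pair $(u_j,u_{j+1})$ by an
angle $t$ preserves the law of the basis. It turns $X$ into $|\psi'(t)|$ if
$\phi$ is differentiable at $U(t)$, and into $0$ otherwise. By Fubini's theorem
and \eqref{eq:tv},
\begin{equation}\label{eq:Xup}
\E X\le\frac2\pi\bigl(\E_{j+1}F(\phi)-\E_{j-1}F(\phi)\bigr).
\end{equation}

Given $U$, the vectors $u_j$ and $u_{j+1}$ are independent and uniform on the
unit spheres of $U$ and $U^\perp$. A uniform unit vector $\omega\in\R^m$
satisfies $\E|\ip\omega y|\ge\sqrt{2/(\pi m)}\,\|y\|$. To see this, write a
standard Gaussian vector as $\omega$ times its independent length, whose mean is
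at most $\sqrt m$.

Apply this bound first to $u_{j+1}$. Then use
$\|M_Uu_j\|\ge\|M_U\|\,|\ip{u_j}{y_0}|$, where $y_0$ is a top right singular
vector of $M_U$, and apply it to $u_j$. We obtain
\[
\E X\ge\frac2{\pi\sqrt{j(n-j)}}\,\E_j\bigl[F'(\phi)\|M_U\|\bigr].
\]
Together with \eqref{eq:lever} and \eqref{eq:Xup}, this is \eqref{eq:crofton}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:length}}
\begin{proof}
Almost surely $\Pi g\ne0$ and $U$ meets the interior of $C$. The optimality
condition for $v$ then gives $-\Pi g=\lambda\Pi\nu$, with $\lambda>0$ and $\nu$
an outer unit normal to $C$ at $v$. Thus
\[
\zeta:=\ip\nu v=\phi/\lambda=\ell\,\|\Pi\nu\|.
\]
By \eqref{eq:support}, $\|v\|^2\le2R\zeta\le2R\ell$. This is the first bound.

Since $a+r\nu\in C$, we have $\ip\nu a+r\le\zeta$. Therefore
$\|a+r\nu\|^2\le2r^2+2r\ip\nu a\le2r\zeta$, and so
$r\|\Pi\nu\|\le\|\Pi a\|+\sqrt{2r\zeta}$. Multiplying by $\ell$,
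\[
r\zeta\le\ell\|\Pi a\|+\ell\sqrt{2r\zeta}
\le\ell\|\Pi a\|+\ell^2+\tfrac12r\zeta.
\]
Hence $\zeta\le2\ell(\ell+\|\Pi a\|)/r$. The second bound follows from
$\|v\|^2\le2R\zeta$.
\end{proof}

\section{From section estimates to convergence rates}\label{app:rates}
\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:uniform}}
\paragraph{Proof idea.}
Proposition~\ref{prop:gap}(a) gives a level $t_0$ that $\phi$ exceeds with
constant probability. Proposition~\ref{prop:crofton}, with a logarithm cut off
at $t_0$, then bounds $\|v\|/\phi$ on most of that event.

\begin{proof}
For Theorem~\ref{thm:main} put $\eta=1$ and $H=D^2$. For
Theorem~\ref{thm:uniform} put $\eta=1-2/q$ and $H=4(\gamma c_0)^{-2/q}$. In both
cases, at every $x\in C$ with $\Delta>0$,
\begin{equation}\label{eq:H}
D_x^2\le H\Delta^{1-\eta},\qquad r\Delta^\eta\le GH.
\end{equation}
The first case is immediate. In the second, apply \eqref{eq:support} at the full
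LMO solution $s$ with $\nu=-g/\|g\|$. Every $y\in C$ with $\ip g{x-y}\ge0$ then
satisfies $\gamma\|s-y\|^q\le\Delta/c_0$, which gives the first inequality.
Applied to the ends of a diameter, \eqref{eq:support} gives $\gamma D^q\le D$.
Hence $GH\ge G^\eta D^{1+\eta}\ge r\Delta^\eta$.

Fix $k$, and let $A=c_1H\mathcal L_k$ with an absolute constant $c_1\ge1$ to be
chosen. By \eqref{eq:H}, $h_0^\eta\le A$. Condition on an iterate $x_i$ with
$h_i^\eta>A/k$. Then $\Delta^\eta>GH/(brk)$. Set
\[
t_0=\frac{br\Delta^{1+\eta}}{32GH},\qquad
F(t)=\log\Bigl(1+\frac t{t_0}\Bigr),\qquad
\Lambda=\log(1+32k),\qquad N=\frac{dn}{w^2}.
\]
We have $0\le F\le\Lambda$ on $[0,\Delta]$, and $\Lambda,N\ge1$.

By \eqref{eq:H}, the minimum in Proposition~\ref{prop:gap}(a) is at least
$4t_0/b$. For every dimension in the window, $\E\xi\ge b$. So \eqref{eq:pz}
gives
\begin{equation}\label{eq:level}
\PP(\phi\ge t_0)\ge\tfrac3{16}.
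\end{equation}

Next, average \eqref{eq:crofton} over $j=d-w+1,\dots,d$. The differences on its
right side are nonnegative. They sum to
$(\E_{d+1}+\E_d-\E_{d-w+1}-\E_{d-w})F(\phi)\le2\Lambda$. Since $j(n-j)\le dn$,
\[
\E\frac{(\Delta-\phi)\|v\|}{t_0+\phi}\le2D_x\sqrt N\Lambda.
\]
Adding $\phi\|v\|/(t_0+\phi)\le D_x$ and dividing by $\Delta$ gives
\[
\E\frac{\|v\|}{t_0+\phi}\le\frac{3D_x\sqrt N\Lambda}\Delta.
\]
By Markov's inequality, the ratio exceeds $16$ times this bound with probability
at most $1/16$. In view of \eqref{eq:level}, with probability at least $1/8$ we
have both
\[
\phi\ge t_0\qquad\text{and}\qquad
\frac{\|v\|}\phi\le\frac{96D_x\sqrt N\Lambda}\Delta.
\]
On this event, \eqref{eq:descent} and \eqref{eq:H} give
\[
h_i-h_{i+1}\ge\frac{\Delta^{1+\eta}}{2H}
\min\Bigl\{\frac{br}{32G},\frac1{96^2LN\Lambda^2}\Bigr\}
\ge\frac{h_i^{1+\eta}}A.
\]
The last step holds for $c_1=2\cdot576^2$, because $\Lambda\le6\log(k+1)$.

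Lemma~\ref{lem:count} now gives both theorems. For $w=\lfloor d/2\rfloor$ we
have $b\ge d/(2n)$ and $N\le9n/d$, which yields \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:open}}
\paragraph{Proof idea.}
While $h_k$ is above a multiple of $\alpha_k$, the linear term in
\eqref{eq:descent} absorbs the quadratic one unless $\Pi g$ is unusually short.
We apply the usual induction to the excess over this threshold.

\begin{proof}
Put
\[
t=(d/n)^{1/(2d+2)},\qquad\sigma=t\sqrt{d/(en)},\qquad T=4LRD/\sigma,\qquad
z_k=(h_k-2T\alpha_k)_+.
\]
Since $\alpha_{k+1}=\alpha_k/(1+\beta\alpha_k/2)$, we have
$\alpha_{k+1}\ge\frac23\alpha_k$ and
$\alpha_{k+1}\ge\alpha_k-\frac\beta2\alpha_k^2$. Also $T\ge2LD^2$. Condition on
$x_k$.

If $h_k<T\alpha_k$, then \eqref{eq:descent} gives
$h_{k+1}\le\frac54T\alpha_k\le2T\alpha_{k+1}$. So $z_{k+1}=0$.

Suppose now that $h_k\ge T\alpha_k$. Let $\mathcal B$ be the event
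$\|\Pi g\|<\sigma\|g\|$. By \eqref{eq:tail}, $\PP(\mathcal B)\le t^d$. Outside
$\mathcal B$ we have $\|\Pi g\|\ge\sigma h_k/D\ge4LR\alpha_k$, so the first
bound in \eqref{eq:length} gives
$\frac L2\alpha_k^2\|v_k\|^2\le\frac14\alpha_k\phi_k$. With
Proposition~\ref{prop:gap}(b),
\[
h_{k+1}\le\bigl(1-\tfrac34\alpha_k\kappa\xi\bigr)h_k
+\tfrac12LD^2\alpha_k^2\,\mathbf 1_{\mathcal B}.
\]
Since $h_k\le z_k+2T\alpha_k$, it follows that
\[
z_{k+1}\le\bigl(1-\tfrac34\alpha_k\kappa\xi\bigr)z_k
+2T(\alpha_k-\alpha_{k+1})+\tfrac12LD^2\alpha_k^2\,\mathbf 1_{\mathcal B}.
\]

Let $T'=T+t^dLD^2/\beta$. As $\E\kappa\xi=\beta$, the two cases together give
\[
\E z_{k+1}\le\bigl(1-\tfrac34\beta\alpha_k\bigr)\E z_k+\beta T'\alpha_k^2.
\]
Let $M=\max\{h_0,4T'\}$. Then $z_0\le M\alpha_0$. If $\E z_k\le M\alpha_k$, the
recursion gives
$\E z_{k+1}\le M(\alpha_k-\frac\beta2\alpha_k^2)\le M\alpha_{k+1}$. Hence
$\E h_k\le(M+2T)\alpha_k$ for all $k$.

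Finally, $R\le D/(2\kappa)$ and $1/\beta\le2n/(\kappa d)$. Both $\sqrt{n/d}/t$
and $t^dn/d$ equal $(n/d)^{\frac12+\frac1{2d+2}}$, so $T'$ has the stated order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}
\begin{proof}
Condition on an iterate $x=x_i$ with $\Delta>0$, and choose $a$ with
$x\in B(a,r)\subset C$. Consider the events
\[
\phi\ge\tfrac14\beta\Delta,\qquad
\|\Pi g\|\ge\tfrac1{10}\sqrt{d/n}\,\|g\|,\qquad
\|\Pi(a-x)\|\le6r\sqrt{d/n}.
\]
The first has probability at least $3/16$, by Proposition~\ref{prop:gap}(b) and
\eqref{eq:pz}. The second fails with probability at most $e/100$, by
\eqref{eq:tail}. The third fails with probability at most $1/36$, by Markov's
inequality. So all three hold with probability at least $1/8$.

When they hold, use the second bound in \eqref{eq:length}, together with
$\beta\le\kappa d/n$ and $\Delta\le2R\|g\|$:
\[
\frac{\|v\|^2}{\phi^2}
\le\frac4\kappa\Bigl(\frac1{\|\Pi g\|^2}
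+\frac{\|\Pi(a-x)\|}{\phi\|\Pi g\|}\Bigr)
\le\frac{400}{\beta\|g\|^2}+\frac{240R}{\phi\|g\|}
\le\frac{1760R}{\beta\Delta\|g\|}.
\]
By \eqref{eq:descent},
\[
h_i-h_{i+1}\ge\frac{\beta h_i}{3520}\min\Bigl\{1,\frac{\|g\|}{LR}\Bigr\}.
\]
On the remaining outcomes $h_{i+1}\le h_i$. Taking expectations and using
$\|g\|\ge c_0$ proves the linear rate.

For the sublinear rate use $\|g\|\ge h_i/D$ and $h_i\le h_0$. The decrease is
then at least $h_i^2/A$ with $A=3520(h_0+LRD)/\beta$. Lemma~\ref{lem:count}
applies with $\eta=1$.
\end{proof}

\section{Lower bounds and the quadratic variant}\label{app:lower}
In the examples, $x$ is the current iterate, $x^+$ is the next one, and
$\bar x$ is the iterate after $k$ steps. Subscripts on $x$, $\bar x$, $s$, $v$
and $\omega$ now denote coordinates.

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
(a) We adapt the Huber example for gradient descent \cite{DT14}. Let
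$\varepsilon=n/(4dk)$ and $f(x)=\max_{|t|\le\varepsilon}(tx_1-t^2/2)$, and start
at $e_1$. Then $h_0\ge\varepsilon/2$ and $G=\varepsilon$. By convexity, a short
step lowers $f$ by at most $\alpha\phi\le\phi^2/\|v\|^2\le\|\Pi g\|^2$. The mean
of this bound is at most $\varepsilon^2d/n$. Hence
$\E h_k\ge\varepsilon/2-k\varepsilon^2d/n=\varepsilon/4$.

(b) Let $f(x)=\frac12\|x-2e_1\|^2$ and start at $0$. The minimizer is $e_1$, and
$f(x)-f^*\ge\frac12\|x-e_1\|^2$ on $C$. A step does not change the component of
$x-e_1$ in $U^\perp$. So $\E\|x^+-e_1\|^2\ge(1-d/n)\E\|x-e_1\|^2$.

(c) Let $f(x)=\frac12\|x\|^2$ and start at $e_1$. Almost surely no iterate is
$0$. Put $\delta=1-\|x\|^2$ and $\rho=\|\Pi x\|$. The section is a ball with
center $x-\Pi x$ and radius $\sqrt{\delta+\rho^2}$. So $v$ points along $-\Pi x$
and $\|v\|^2\ge\delta$. Therefore
\[
\delta^+=\delta+\rho^2-(\rho-\alpha\|v\|)^2
\le\delta+2\rho^2-\tfrac12\alpha^2\|v\|^2
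\le\bigl(1-\tfrac12\alpha^2\bigr)\delta+2\rho^2.
\]
Since $\E\rho^2\le d/n$, the inequality $\E\delta\le\frac12$ persists as long as
$\alpha^2\ge8d/n$. This holds at step $i$ if $\beta i+2\le\sqrt{n/(2d)}$. For
$n\ge32d$, that covers all $i\le\frac13(n/d)^{3/2}$. Finally,
$f(x)-f^*=(1-\delta)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}(a)}
\begin{proof}
Let $A=1+\sum_{i<k}\alpha_i$, $\varepsilon=(8A)^{-2}$ and
$f(x)=x_n-\varepsilon x_1$. Start at $-e_n$. Since $f$ is linear, all iterates
and oracle answers satisfy $f\le-1$.

Write such a point as $x_1e_1+x'$ with $x'\perp e_1$. Then $|x_1|\le2$ and
$\|x'\|\le1$, so $\|x'+e_n\|^2\le2+2x_n\le4\varepsilon$. Hence the component of
$v$ orthogonal to $e_1$ has length at most $4\sqrt\varepsilon$.

With $X=\|\Pi e_1\|^2$ we have $v_1^2\le X\|v\|^2$, and so
$v_1^2\le16\varepsilon X/(1-X)$. For a Haar $j$-subspace with $j\le d$,
$\E[X/(1-X)]=j/(n-j-2)\le1$. Thus $\E|v_1|\le4\sqrt\varepsilon$ and
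$\E\bar x_1\le4\sqrt\varepsilon A=\frac12$.

Since $f^*\le-1-\varepsilon$ and $\bar x_n\ge-1$, we have
$h_k\ge\varepsilon(1-\bar x_1)$. So $\E h_k\ge\varepsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}(b)}
\paragraph{Proof idea.}
The bottom of $C$ is a valley with slope $\theta$ along its axis. Its profile is
chosen so that the distance from the oracle's answer to the axis depends
exponentially on the orientation of the section. Most answers are then very
close to the axis or very far from it, relative to the iterate. Close answers
do not raise a potential that dominates the forward progress. Far answers
produce a very short step.

\begin{proof}
\emph{Step 1: the instance.}
For large $k$ put
\[
K=\bigl(\tfrac1{12}\log k\bigr)^{1/5},\qquad N=K^4,\qquad
\varepsilon=e^{-11NK}=k^{-11/12},\qquad\theta=\frac K{120k}\le\varepsilon.
\]
Let $\chi$ be the convex conjugate of $\chi^*(p)=\varepsilon(\cosh(Np)-1)/N$,
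and let $t(p)=\varepsilon\sinh(Np)$. Then $\chi$ is smooth, even and
nonnegative, with $\chi(0)=0$ and $\chi''\le1/(\varepsilon N)$. Moreover,
\begin{equation}\label{eq:chi}
\chi'(t(p))=p,\qquad\chi(t(p))=p\,t(p)-\chi^*(p),\qquad
0\le\chi^*(p)\le|t(p)|/N.
\end{equation}

Define $\sigma(x)=x_1+x_3/\theta$ and $Z=\{x\in\R^3:\sigma(x)\ge\chi(x_2)\}$.
This is the epigraph of a convex function with $1$-Lipschitz gradient. It is
therefore a union of translates of the paraboloid $\{2x_3\ge x_1^2+x_2^2\}$,
which is the union of the balls $B(\lambda e_3,\sqrt{2\lambda-1})$ over
$\lambda\ge1$. So $Z$ is a union of unit balls.

Let $C$ be the union of the unit balls contained in $Z\cap B(0,10)$. It
satisfies Assumption~\ref{ass:C} with $r=1$, and it agrees with $Z$ in
$B(0,8)$. Take $f(x)=x_3+\frac12(x_3)_+^2$ and start at $0$.

All iterates and oracle answers have $x_3\le0$, so $g=e_3$ and $\phi=-v_3$. Such
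points satisfy $0\le\chi(x_2)\le\sigma(x)\le x_1\le10$. Since
$\chi(x_2)\ge11K|x_2|-\chi^*(11K)\ge11K|x_2|-1$, they also satisfy
\begin{equation}\label{eq:sliver}
|x_2|\le1/K,\qquad0\le-x_3\le\theta x_1.
\end{equation}

\medskip\noindent
\emph{Step 2: a potential.}
Let $\Phi(x)=x_1+\sigma(x)+2K|x_2|$. It is convex, $\Phi(0)=0$, and
$\Phi(x)\ge x_1$ on $C$. Fix an iterate with $x_1\le1$, and put
$J=\Phi(x^+)-\Phi(x)$. We will show that
\begin{equation}\label{eq:drift}
\E J_+\le60\,\theta/K.
\end{equation}
Only outcomes with $J>0$ matter, and we restrict to them. Let $s=x+v$ and
$Y=2|v_1|+2K|v_2|\le4K\|v\|$. By convexity,
\begin{equation}\label{eq:J}
0<J\le\alpha\bigl(\Phi(s)-\Phi(x)\bigr)
\le\frac\phi{\|v\|^2}\Bigl(Y-\frac\phi\theta\Bigr)
\le\frac{\theta Y^2}{4\|v\|^2}\le4K^2\theta.
\end{equation}
In particular $\phi\le4K\theta\|v\|$. Also, an event of probability at most
$K^{-3}$ contributes at most $4\theta/K$ to $\E J_+$. We will discard two such
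events.

Let $\omega$ be a uniform unit normal of $U$. Then $p=-\omega_2/\omega_1$ is a
standard Cauchy variable. Discard the event $|\omega_1|<K^{-3}$, which has
probability $K^{-3}$. On the rest, $v_1=pv_2+\delta$ with $|\delta|\le K^3\phi$.
For large $k$,
\begin{equation}\label{eq:horizontal}
|\delta|+|v_3|\le8K^4\theta\|v\|\le K^{-2}\|v\|.
\end{equation}

\medskip\noindent
\emph{Step 3: the case $|p|\ge K/2$.}
This has probability at most $2/K$. Here $K|v_2|\le2|v_1-\delta|\le3\|v\|$, so
$Y\le8\|v\|$ and $J\le16\theta$. The contribution to $\E J_+$ is at most
$32\theta/K$.

\medskip\noindent
\emph{Step 4: the case $|p|<K/2$.}
By \eqref{eq:horizontal}, $\|v\|\le(|p|+1)|v_2|+K^{-2}\|v\|$. For large $K$,
this and \eqref{eq:sliver} give $\|v\|\le K|v_2|\le2$. So $\|s\|\le4$, and $s$
locally minimizes the third coordinate over $Z\cap(x+U)$.

Since $\Pi e_3\ne0$, we have $s\in\partial Z$. By the Lagrange condition, the
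projection onto $U$ of the normal $(1,-\chi'(s_2),1/\theta)$ is a multiple of
$\Pi e_3$. The vector $(p,1,0)$ lies in $U$ and is orthogonal to $e_3$, hence
also to this normal. Thus $\chi'(s_2)=p$. In other words $s_2=t:=t(p)$, and
$\sigma(s)=\chi(t)$.

Let $\mu=\sigma(x)+K|x_2|$, which does not depend on $U$. Using
$v_1\le K(|t|+|x_2|)$ and $\chi(t)\le K|t|$,
\[
0<\Phi(s)-\Phi(x)=v_1+\chi(t)-\sigma(x)+2K(|t|-|x_2|)\le4K|t|-\mu.
\]
So $|t|>\mu/(4K)$.

We have $\sinh(y+z)\ge e^z\sinh y$ for $y,z\ge0$. The event
$\mu/(4K)<|t(p)|<K^2\mu$ therefore confines $|p|$ to an interval of length at
most $\log(4K^3)/N$. For large $K$ its probability is at most $K^{-3}$, and we
discard it.

What remains is $|t|\ge K^2\mu$. Then $|x_2|\le|t|/2$, so $|t|\le2\|v\|$. By
\eqref{eq:chi} and \eqref{eq:horizontal},
\[
\frac\phi\theta=\sigma(x)-\sigma(s)+v_1=\sigma(x)-px_2+\chi^*(p)+\delta
\le\mu+\frac{|t|}N+|\delta|\le\frac{5\|v\|}{K^2}.
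\]
Now \eqref{eq:J} gives $J\le\phi Y/\|v\|^2\le20\theta/K$. The contributions add
up to $(4+32+4+20)\theta/K$, which proves \eqref{eq:drift}.

\medskip\noindent
\emph{Step 5: conclusion.}
Sum $J_+$ over the first $k$ steps, stopping once the first coordinate exceeds
$1$. By \eqref{eq:drift}, the sum has mean at most $60k\theta/K=\frac12$. If the
first coordinate ever exceeds $1$, so does the sum. By Markov's inequality,
$\bar x_1\le1$ with probability at least $\frac12$. In that case
$f(\bar x)\ge-\theta$ by \eqref{eq:sliver}. Since $(2,0,-2\theta)\in C$, we have
$f^*\le-2\theta$. Hence $\E h_k\ge\theta/2=K/(240k)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quadratic}}
\begin{proof}
The update never increases $f$. Condition on an iterate with $\Delta>0$ and
translate it to $0$. Take $a$ as in \eqref{eq:ballgap}. Since
$r\Delta\le\|g\|D^2$, we have $\Delta_a\ge r\Delta^2/(8\|g\|D^2)$.

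Let $y$ be the point from Lemma~\ref{lem:ball}, and let
$t=\|g\|/(\|g\|+2Lr)$. The point $ty$ is feasible for the subproblem. By
smoothness of $f$ and \eqref{eq:u},
\[
h_i-h_{i+1}\ge\xi\Bigl(t\Delta_a-\frac L2t^2\|u\|^2\Bigr)
\ge\frac{\xi t\Delta_a}2\ge\frac{\xi h_i^2}{16D^2(2L+G/r)}.
\]
Put $A=16D^2(2L+G/r)\frac{n-1}{d-1}$. Taking expectations and using Jensen's
inequality gives $\E h_{i+1}\le\E h_i-(\E h_i)^2/A$. So $1/\E h_i$ grows by at
least $1/A$ per step, and $\E h_k\le A/k$.
\end{proof}

\end{document}
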